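# Tail-Safe Adaptive Experimentation under Censoring: How Much of the Efficiency Gain Is Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

The A-optimal policy of Wang et al. (2026) minimizes the asymptotic variance of an estimated survival effect curve under right censoring. Variance, however, does not control the probability of a large error. We call a design *tail-safe* if its error exponents are at least those of the balanced trial, for every error size and every distribution. We show that learning the A-optimal policy forces a zero exponent, and that without censoring or covariates no tail-safe allocation lowers the variance. Censoring changes this. We prove a lower bound on each arm's share and construct a design that matches it. Without covariates, when one arm is fully observed and dropout in the other tends to one, the largest tail-safe efficiency gain tends to
$$1+\min\Big\{\frac{\theta_b}{\theta_a},\frac{1-\theta_b}{1-\theta_a}\Big\},$$
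where $\theta_a$ and $\theta_b$ are the survival probabilities of the observed and the censored arm. Arbitrarily light censoring already makes the balanced two-arm trial inadmissible. It also lets an adaptive rule exceed the exponent of the best fixed policy by a sharp factor of two, which is impossible without censoring.

## 1 Introduction

A balanced randomized trial offers two guarantees. Its estimate has variance of order $1/R$ after $R$ patients, and an error of fixed size has probability exponentially small in $R$.

Wang et al. [1] improve the first guarantee for censored outcomes. Their Adaptive Survival Estimator (ASE) learns the policy minimizing the trace of the efficiency bound, and so matches the variance of an oracle that knows all hazards. The policy responds to two sources of uncertainty: variable event times and censoring. We show that these sources differ in what they do to the second guarantee.

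> **Motivating example.** One arm is fully observed and has survival probability $0.6$. The other has survival probability $0.3$ and loses almost all patients to early dropout. The A-optimal policy gives the first arm a vanishing share and halves the variance. We prove that preserving the balanced trial's error exponents requires keeping a quarter of the patients in that arm. In the limit a quarter suffices, so the free gain is $3/2$.

The variance analysis leaves two **questions**. ① *How much of the gain is available without heavier tails?* ② *Is the oracle's fixed policy the limit of what adaptation can achieve?*

**In this paper,** we answer both with sharp constants. Our **contributions** are:

1. We prove lower bounds on the allocation of every tail-safe design, whatever estimator it uses (Section 4).
2. We construct a design that attains these bounds under heavy dropout, and another that dominates the balanced trial under arbitrarily light dropout (Sections 5, 6.1 and 6.2).
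3. We show that censoring lets adaptation beat the oracle's error exponent by a factor approaching two (Section 6.3).

## 2 Related work

**Adaptive experimentation for efficient estimation:** Hahn, Hirano and Karlan [2] learn the variance-optimal policy from a pilot, and [1] extends this approach to censored outcomes. Efficiency bounds for general sequential designs appear in [3, 4]. ⇒ *These results concern errors of order $R^{-1/2}$.*

**Error exponents and admissibility:** Exponents of fixed allocations are studied in [5, 6]. For two Bernoulli arms, no consistent algorithm beats the best fixed allocation [7]. The closest work is by Wang, Ariu and Proutiere [8]. They prove that an algorithm that never selects the better Bernoulli arm with a worse exponent than uniform sampling never does so with a better one. Imbens, Qin and Wager [9] obtain strict domination with at least three Gaussian arms. Tail-safety is the criterion of [8, 9], transferred from selection to estimation. Our lower bounds follow the strategy of [8] in choosing an unfavourable instance for a given allocation. Fan and Glynn [10] describe a related conflict between expected regret and tails in bandits. ⇒ *None of these works treats censoring or determines the variance reduction compatible with domination.*

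**Adaptive testing of composite hypotheses:** Sampling the experiment that currently looks most informative goes back to Chernoff [11]. Bergh, Datta and Salzmann [12] show that adaptivity can help in discriminating nonconvex sets of classical channels, and cannot help for convex sets. Parts (i) and (ii) of Theorem 6.4 adapt these ideas. ⇒ *The new point there is that any level of censoring supplies enough nonconvexity to reach the largest possible ratio.*

**Research gap:** To our knowledge, it was not known whether balanced allocation is admissible in a two-arm censored trial, or how much can be gained over it for free.

## 3 Problem setup

**Setting.** We use the model of [1] with finitely many strata. In each of $R$ rounds, a patient arrives from stratum $X\sim p$ and receives $A\in\{0,1\}$. The assignment may depend on $X$, $R$, past data and independent randomness. The event time $T$ and censoring time $C$ are discrete and independent given $(X,A)$. Follow-up ends at a horizon $t\ge1$. The observed outcome is one of:

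- $\mathsf d_i$, an event at time $i\le t$, meaning $T=i\le C$;
- $\mathsf c_i$, dropout at time $i<t$, meaning $C=i<T$;
- $\mathsf s$, observed survival, meaning $T>t$ and $C\ge t$.

**Key definitions:** For an outcome law $\nu$, write $\nu(\mathsf d)=\sum_i\nu(\mathsf d_i)$ and
$$y_i=1-\sum_{k<i}\big(\nu(\mathsf d_k)+\nu(\mathsf c_k)\big),\qquad \lambda_i=\frac{\nu(\mathsf d_i)}{y_i},\qquad S_j=\prod_{i=0}^j(1-\lambda_i),$$
with $0/0=0$. Put $S(\nu)=S_t$. At an empirical law this is the Kaplan–Meier estimate. Every $\nu$ is the observed law of an independent pair $(T,C)$ in which $T$ has hazards $\lambda_i$. This gives Peterson's bounds [13],
$$\nu(\mathsf s)\le S(\nu)\le 1-\nu(\mathsf d).\tag{1}$$

**Estimand:** An *instance* $P$ consists of $p$ and outcome laws $P_{x,a}$. The model $\mathcal M$ contains all instances with $p_x>0$ and $P_{x,a}(\mathsf s)>0$ for all $x,a$. This is the overlap condition of [1], with constants depending on the instance. The target is
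$$\tau(P)=\sum_xp_x\big(S(P_{x,1})-S(P_{x,0})\big).$$

**Variance:** Let $G_{i-1}=y_i/S_{i-1}$. The influence function of $S$ at an outcome $O$, and the variance target of [1], are
$$\phi_\nu=-S_t\sum_{i\le t}\frac{\mathbf 1\{O=\mathsf d_i\}-\mathbf 1\{\text{at risk at }i\}\lambda_i}{S_iG_{i-1}},\qquad V(\nu)=\sum_{j\le t}S_j^2\sum_{i\le j}\frac{\lambda_i}{S_iG_{i-1}}.\tag{2}$$
A policy $\pi$ has shares $\pi_{x,0}+\pi_{x,1}=1$. Its efficiency bound $\Sigma_{\rm eff}(\pi)$ has trace $\sum_{x,a}p_xV(P_{x,a})/\pi_{x,a}$, plus a term that does not depend on $\pi$ and vanishes without covariates. The unclipped A-optimal policy is $\pi^\star_{x,a}\propto\sqrt{V(P_{x,a})}$ [1, Theorem 4.1 and Proposition 4.3].

**Error exponents:** A *procedure* specifies a design and an estimator $\hat\tau$ for each $R$. It is *consistent* if $\hat\tau\to\tau(P)$ in probability throughout $\mathcal M$. For an open set $B$, define
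$$e(P,B)=\liminf_{R\to\infty}-\tfrac1R\log\mathbb P_P(\hat\tau\in B).$$
Let $K$ be the Kullback–Leibler divergence. For an instance $Q$ with stratum probabilities $q$, put
$$K_\pi(Q\|P)=K(q\|p)+\sum_{x,a}q_x\pi_{x,a}K(Q_{x,a}\|P_{x,a}),$$
$$E_\pi(P,B)=\inf\{K_\pi(Q\|P):Q\in\mathcal M,\ Q\ll P,\ \tau(Q)\in B\}.\tag{3}$$
By Lemmas A.1 and A.2, no consistent estimator has an exponent above $E_\pi$ under a fixed policy $\pi$. The trial that balances the arms within each stratum attains $E_{1/2}$ with the stratified Kaplan–Meier estimator.

**Definition 3.1.** *A procedure is tail-safe if $e(P,B)\ge E_{1/2}(P,B)$ for every $P\in\mathcal M$ and every open half-line $B$.*

Let $N_{x,a}$ be the final patient counts. A *limit allocation* at $Q$ is a limit point $w$ of the array $\mathbb E_QN_{x,a}/(Rq_x)$.

## 4 Lower bounds on tail-safe allocation

We first show that the full A-optimal gain has a price.

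**Proposition 4.1 (Cost of A-optimality).** *Suppose that at every full-support instance a procedure is consistent and has $\pi^\star$ as a limit allocation. Then $e(P,(z,\infty))=0$ for every full-support $P$ and every $z<1-\sum_xp_xS(P_{x,0})$.*

*Proof.* See Appendix A.2.

This applies to ASE with its vanishing truncation level, whenever its nuisance conditions hold at these instances [1, Theorem 6.3 and Proposition 6.4]. The next result limits how far any tail-safe design can move from balance.

**Theorem 4.2 (Allocation floor).** *Let $w$ be a limit allocation of a tail-safe procedure at $Q\in\mathcal M$, where all $Q_{x,a}(\mathsf d)>0$. For either ordering $(a,b)$ of the arms, put $z=\sum_xq_x(S(Q_{x,a})-S(Q_{x,b}))$ and*
$$U=\sum_xq_xw_{x,a}\big(1-Q_{x,a}(\mathsf d)\big),\qquad D=\sum_xq_xw_{x,b}\big(1-Q_{x,b}(\mathsf s)\big).$$
*Then $U\ge z/2$, $D\ge z/2$ and $U+D\ge(1+z)/2$.*

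*Proof.* See Appendix A.3.

**Interpretation:** If a fully observed arm is better by $z$, it must supply about $zR/2$ survivors or more. If it is worse by $z$, it must supply that many events.

**Corollary 4.3 (No covariates).** *Let $w$ be a limit allocation of a tail-safe procedure at $Q\in\mathcal M$, with $\theta_a=S(Q_a)\in(0,1)$ in both arms.*

*(i) If neither arm is censored and $\theta_0+\theta_1\ne1$, then $w_0=w_1=1/2$.*

*(ii) If arm $a$ is uncensored, then*
$$w_a\ge\frac{1-\varrho}2,\qquad \varrho=\min\Big\{\frac{\theta_b}{\theta_a},\frac{1-\theta_b}{1-\theta_a}\Big\}.\tag{4}$$

*Proof.* See Appendix A.3.

**The uncensored case:** When $\theta_0+\theta_1=1$, balance already minimizes the variance at horizon $t$. Part (i) therefore says that none of the classical Neyman gain at that horizon is free.

## 5 The event-floor design

Our design enforces the floor of Theorem 4.2 through observed counts and gives the remaining patients to the censored arm. Fix $\eta\in(0,1/2)$ and put $\kappa=\eta^2/32$ and $\epsilon=2^{-21}\eta^8$. Each stratum is handled separately.

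### 5.1 Allocation rule

Let $n_0,n_1$ be the current counts and $\nu_0,\nu_1$ the empirical laws. Put $z=S(\nu_a)-S(\nu_b)$ and $z_\pm=\max(\pm z,0)$. The data *call for arm $b$* if both counts are positive and
$$\nu_b(\mathsf c_0)\ge1-\epsilon,\qquad \eta\le S(\nu_b)\le1-\eta,\tag{5}$$
$$n_a\nu_a(\mathsf s)\ge(z_++\eta)R/2,\qquad n_a\nu_a(\mathsf d)\ge(z_-+\eta)R/2.\tag{6}$$
At most one arm is called for, because (6) gives $\nu_a(\mathsf s)>\epsilon$. The next patient goes to that arm if there is one. Otherwise the patient goes to the smaller arm, with ties broken by a coin.

### 5.2 Estimator

Suppose a stratum ends with counts $N_0,N_1$ and total $N$. If $|N_1-N_0|\le1$, retain all its data.

Otherwise let $b$ be the larger arm, and consider the moment just before its last assignment. At this *checkpoint* $n_b=N_b-1>n_a$, so (5) and (6) hold. Retain the first $n_b$ outcomes of arm $b$. In arm $a$, retain the first $n_a$ outcomes if $n_b\ge(1+\kappa)N/2$, and all $N_a$ outcomes otherwise.

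The estimator averages the Kaplan–Meier differences of the retained data, with weights $N/R$.

## 6 Theoretical guarantees

### 6.1 The exact free gain

**Theorem 6.1 (Safety and asymptotic normality).**

*(i) The event-floor design satisfies $e(P,B)\ge E_{1/2}(P,B)$ for every $P\in\mathcal M$ and every open $B$.*

*(ii) Suppose each stratum has an arm $b$ whose law satisfies (5) strictly. With $z=S(P_{x,a})-S(P_{x,b})$, suppose also that*
$$\omega_x:=\frac12\max\Big\{\frac{z_++\eta}{P_{x,a}(\mathsf s)},\frac{z_-+\eta}{P_{x,a}(\mathsf d)}\Big\}<\frac{p_x}2.$$
*Then the limit allocation is $w_{x,a}=\omega_x/p_x$, and $\sqrt R$ times the error of the estimated curve converges to $\mathcal N(0,\Sigma_{\rm eff}(w))$.*

*Proof.* See Appendix A.5.

The main step is an exchange argument. Any error caused by the undersampled arm can be reproduced by a small change in the censored arm. The balanced trial therefore makes the same error at least as easily.

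**Theorem 6.2 (Exact free gain).** *Consider a trial without covariates. Fix event-time laws with $\theta_a,\theta_b\in(0,1)$ and no events at time $0$ in arm $b$. Let arm $a$ be uncensored, and let arm $b$ lose a fraction $1-g$ of patients at time $0$ and none later. Let $\Gamma(g)$ be the supremum of*
$$\operatorname{tr}\Sigma_{\rm eff}(1/2)\,/\operatorname{tr}\Sigma_{\rm eff}(w)$$
*over the limit allocations $w$ of all tail-safe procedures. Then $\Gamma(g)\to1+\varrho$ as $g\to0$, with $\varrho$ as in (4). For the A-optimal policy the ratio tends to $2$.*

*Proof.* See Appendix A.5.

In this limit, the whole A-optimal gain is free exactly when the effect at horizon $t$ is zero.

### 6.2 Arbitrarily light censoring

Consider again a trial without covariates. Call a full-support instance $Q$ *ordered* if, for some $\beta>0$ and all $u\in\mathbb R$,
$$\log\mathbb E_{Q_0}e^{-u\phi_{Q_0}}-\log\mathbb E_{Q_1}e^{u\phi_{Q_1}}\ge\beta\min(|u|,u^2).\tag{7}$$
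Near $u=0$, this is Neyman's comparison of variances. For large $|u|$, it requires the range of $\phi_{Q_1}$ to lie strictly inside that of $-\phi_{Q_0}$. Without censoring both ranges have length one, so this cannot happen. Censoring stretches the range.

**Theorem 6.3 (Inadmissibility of the balanced trial).**

*(i) For every ordered $Q^\circ$, there are $\zeta>0$ and a tail-safe procedure with one interim analysis such that, for all $P$ near $Q^\circ$ and all open $B$,*
$$e(P,B)\ge\min\{(1+\zeta)E_{1/2}(P,B),\ \zeta\}.$$

*(ii) For every $c>0$, there is an ordered $Q^\circ$ with $\tau(Q^\circ)=0$ and dropout probability below $c$ in both arms.*

*Proof.* See Appendix A.6.

Take $P$ close to this $Q^\circ$ with $\tau(P)>0$, and take $B=(-\infty,0)$. Then $0<E_{1/2}(P,B)\le K_{1/2}(Q^\circ\|P)<\zeta$. The wrong sign thus has a strictly larger exponent than in the balanced trial, with no loss at any instance. This is the kind of improvement that [8] rules out for uncensored binary outcomes.

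### 6.3 Beyond the oracle policy

We now drop tail-safety. Let $E^\star=\sup_\pi E_\pi$ be the exponent of an oracle that picks the best fixed policy knowing $P$ and $B$. Let $\bar E(P,B)$ be the supremum of $e(P,B)$ over consistent procedures.

**Theorem 6.4 (Value of adaptation).** *Let $P\in\mathcal M$ and let $B$ be an open half-line.*

*(i) $\bar E=\inf_Q\max_\pi K_\pi(Q\|P)$, with $Q$ ranging as in (3). Hence $E^\star\le\bar E\le2E_{1/2}\le2E^\star$.*

*(ii) If $P$ has no censoring, then $\bar E=E^\star$.*

*(iii) Fix $c\in(0,1)$ and $\lambda\in(0,1/2)$. Without covariates, let both arms lose a fraction $c$ at time $0$ and none later. Let events occur only at time $t$, with hazard $\lambda$ in arm $1$ and $1-\lambda$ in arm $0$. Then $E^\star(P,(-\infty,0))\le\frac12\log(1/c)$.*

*Now assign each patient to the arm with the smaller observed risk set at time $t$, and report the Kaplan–Meier difference. This procedure is consistent and satisfies*
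$$\mathbb P_P(\hat\tau<0)\le\lambda^{-1/2}\big(c+2(1-c)\sqrt\lambda\big)^R.$$
*Consequently $\bar E/E^\star\to2$ as $\lambda\to0$, for every $c\in(0,1)$.*

*Proof.* See Appendix A.7.

**Interpretation:** In (iii) the A-optimal policy is balanced, so the variance criterion predicts no benefit from adaptation. Fixed policies lose because one risk set can be depleted by chance. The adaptive rule refills it without knowing any hazard.

**Conclusion:** Adapting to censoring can be free in settings where adapting to outcome variance cannot, and Theorem 6.2 gives the size of the free gain. **Limitations:** The closed form is for one stratum in the heavy-dropout limit, and the constant $\epsilon$ is too small for practical use. Safety concerns exponents at one prespecified horizon. The lower bounds use all of $\mathcal M$, with no uniform overlap constant. The exact free gain at intermediate dropout levels remains open.

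## Appendix A: Proofs

### A.1 Standard tools

**Lemma A.1.** *(a) If $\nu(\mathsf s)>0$, then $|S(\nu')-S(\nu)|\le2\|\nu'-\nu\|_1/\nu(\mathsf s)$. (b) The infimum in (3) is unchanged if the requirement $Q\in\mathcal M$ is dropped.*

*Proof.* (a) Write $S=\prod_ir_i/y_i$ with $r_i=y_i-\nu(\mathsf d_i)$. The numbers $y_0\ge r_0\ge y_1\ge\dots\ge r_t=\nu(\mathsf s)$ are the masses of nested sets of outcomes. Each partial derivative of $\log S$ is therefore an initial segment of
$$-1/y_0+1/r_0-1/y_1+\cdots.$$
The terms alternate in sign and do not decrease in size, so the derivative is at most $1/\nu(\mathsf s)$ in absolute value. If $\|\nu'-\nu\|_1\le\nu(\mathsf s)$, the mass of $\mathsf s$ is at least $\nu(\mathsf s)/2$ on the segment from $\nu$ to $\nu'$, and we integrate. Otherwise the bound is trivial.

(b) Mix $q$ with $p$, and each $Q_{x,a}$ with $\delta_{\mathsf s}$, using weight $h\downarrow0$. The mixture lies in $\mathcal M$. Its divergences and hazards converge to those of $Q$, including hazards of the form $0/0$. Since $B$ is open, its effect eventually lies in $B$. ∎

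By (a) and Pinsker's inequality, $E_{1/2}(P,B)>0$ whenever $\tau(P)\notin\bar B$. Tail-safe procedures are therefore consistent.

Generate the trial from independent i.i.d. sequences: one of covariates, and one of outcomes for each $(x,a)$, read in order. For any random lengths $m_{x,a}\le R$, let $\hat\nu_{x,a}$ be the empirical law of the first $m_{x,a}$ outcomes, or $\delta_{\mathsf s}$ if there are none. With $\hat q$ the empirical covariate law, put
$$L=R\,K(\hat q\|p)+\sum_{x,a}m_{x,a}K(\hat\nu_{x,a}\|P_{x,a}).$$
Under $P$ these divergences are almost surely bounded by a constant. Changing their coefficients by bounded amounts thus changes $L$ by $O(1)$.

**Lemma A.2.** *(a) Suppose a procedure is consistent at $Q\ll P$, with $\tau(Q)\in B$ and limit allocation $w$ at $Q$. Then $e(P,B)\le K_w(Q\|P)$. (b) For every $v$, $\mathbb P_P(L\ge v)\le(R+1)^{O(1)}e^{-v}$.*

*Proof.* (a) This is the usual change of measure [7]. The chain rule and data processing give
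$$R\,K(q\|p)+\sum_{x,a}\mathbb E_Q[N_{x,a}]K(Q_{x,a}\|P_{x,a})\ge\mathbb P_Q(\hat\tau\in B)\log\frac1{\mathbb P_P(\hat\tau\in B)}-\log2.$$
Divide by $R$ and pass to the subsequence defining $w$.

(b) A sample of size $n$ from $\mu$ has empirical law $\nu$ with probability at most $e^{-nK(\nu\|\mu)}$ [14, Theorem 11.1.4]. Multiply over the independent sequences, then sum over the polynomially many lengths and empirical laws. ∎

### A.2 Proof of Proposition 4.1

Obtain $Q$ from $P$ by setting $Q_{x,1}=(1-h)\delta_{\mathsf s}+hP_{x,1}$. As $h\downarrow0$,
$$\tau(Q)\to1-\sum_xp_xS(P_{x,0})>z\qquad\text{and}\qquad V(Q_{x,1})\to0.$$
Hence $\pi^\star_{x,1}(Q)\to0$. By convexity, $K(Q_{x,1}\|P_{x,1})\le-\log P_{x,1}(\mathsf s)$. So $K_{\pi^\star(Q)}(Q\|P)\to0$, and Lemma A.2(a) applies. ∎

### A.3 Proof of Theorem 4.2 and Corollary 4.3

By symmetry take $a=1$. Fix $(\alpha,\beta)\in\{(1,0),(0,1),(1,1)\}$ and $\Lambda>0$. Define $P\in\mathcal M$ by $p=q$ and
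$$P_{x,1}\propto Q_{x,1}e^{-\Lambda\alpha\mathbf 1\{O\text{ is not an event}\}},\qquad P_{x,0}\propto Q_{x,0}e^{-\Lambda\beta\mathbf 1\{O\ne\mathsf s\}}.$$
The normalizing constants are at most $1$, and at least $Q_{x,1}(\mathsf d)$ and $Q_{x,0}(\mathsf s)$ respectively. Uniformly in $\Lambda$ and in absolutely continuous $\nu$,
$$K(\nu\|P_{x,1})=\Lambda\alpha(1-\nu(\mathsf d))+O(1),\qquad K(\nu\|P_{x,0})=\Lambda\beta(1-\nu(\mathsf s))+O(1).$$
Thus $K_w(Q\|P)=\Lambda(\alpha U+\beta D)+O(1)$.

Let $B=(z-\delta,\infty)$. Suppose $Q'\ll P$ has marginal survival probabilities $\theta_1',\theta_0'$ with $\theta_1'-\theta_0'\in B$. By (1),
$$K_{1/2}(Q'\|P)\ge\tfrac\Lambda2\big[\alpha\theta_1'+\beta(1-\theta_0')\big]-O(1).$$
For the three choices of $(\alpha,\beta)$, the bracket exceeds $z-\delta$, $z-\delta$ and $1+z-\delta$ respectively. Safety and Lemma A.2(a) give $E_{1/2}(P,B)\le K_w(Q\|P)$. Letting $\Lambda\to\infty$ and then $\delta\downarrow0$ proves the theorem.

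For Corollary 4.3(i), the third inequality reads $(w_a-\frac12)(\theta_0+\theta_1-1)\ge0$. It holds for both values of $a$, which forces balance. For (ii), the first inequality gives $w_a\theta_a\ge(\theta_a-\theta_b)/2$. The second, with the arms exchanged, gives $w_a(1-\theta_a)\ge(\theta_b-\theta_a)/2$. Together these are (4). ∎

### A.4 The exchange lemma

Write $K_a=K(\nu_a\|P_a)$ and $K_a'=K(\nu_a'\|P_a)$, and likewise for $b$.

**Lemma A.3.** *Suppose $\nu_a(\mathsf s)\ge\eta$, $\nu_b$ satisfies (5), and $K_a,K_b<\infty$. For $h\in[0,1]$, put $\nu_a'=(1-h)\nu_a+hP_a$ and $\Delta=S(\nu_a')-S(\nu_a)$. Then $|\Delta|\le4h/\eta$. If $0<S(\nu_b)+\Delta<1-\epsilon$, there is a law $\nu_b'$ with $S(\nu_b')=S(\nu_b)+\Delta$ and*
$$K_a'+K_b'\le(1-h+\kappa)K_a+(1+\kappa)K_b.$$

*Proof.* **Step 1: Arm $a$.** Convexity gives $K_a'\le(1-h)K_a$. Lemma A.1(a) gives $|\Delta|\le2h\|P_a-\nu_a\|_1/\eta$. Hence $|\Delta|\le4h/\eta$, and Pinsker's inequality gives $\Delta^2\le8K_a/\eta^2$.

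**Step 2: Construction of $\nu_b'$.** Let $y=y_1(\nu_b)\le\epsilon$ and $\sigma=1-\nu_b(\mathsf d_0)\ge1-\epsilon$. Put
$$\rho=S(\nu_b)/\sigma\in[\eta,1-\eta/2],\qquad \rho'=(S(\nu_b)+\Delta)/\sigma\in(0,1).$$
Since $\rho<1$, we have $y>0$. Let $\mu$ be $\nu_b$ conditioned on being at risk at time $1$. Represent $\mu$ by an independent pair $(T,C)$ as in Section 3, so that $\mathbb P(T>t)=\rho$.

Reweight the law of $T$ by $\rho'/\rho$ on $\{T>t\}$ and by $(1-\rho')/(1-\rho)$ on $\{T\le t\}$. Call the two weights $m\le1\le M$, and let $\mu'$ be the new observed law. Reweighting preserves independence and supports. In particular, $T$ still has zero hazard wherever the risk set is empty. Hence $S(\mu')=\rho'$ and $m\mu\le\mu'\le M\mu$. Moreover,
$$f:=1-\frac mM\le M-m=\frac{|\rho'-\rho|}{\rho(1-\rho)}\le\frac{8|\Delta|}\eta.$$

Let $\nu_b'$ equal $y\mu'/M$ on the outcomes at risk at time $1$. Keep the mass of $\mathsf d_0$, and put the remainder on $\mathsf c_0$. Then $S(\nu_b')=\sigma\rho'$, as required.

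**Step 3: Its cost.** On the outcomes at risk, $\nu_b'/\nu_b\in[1-f,1]$. At most $\epsilon f$ is added to $\mathsf c_0$. Therefore $\nu_b'\le(1+\kappa)\nu_b$ and
$$\chi^2:=\chi^2(\nu_b'\|\nu_b)\le\epsilon f^2+\frac{\epsilon^2f^2}{1-\epsilon}\le2\epsilon f^2\le\frac{2^{10}\epsilon}{\eta^4}K_a=\frac{\kappa^2}2K_a.$$
So $\nu''=((1+\kappa)\nu_b-\nu_b')/\kappa$ is a probability law. Expanding the logarithms gives
$$K_b'+\kappa K(\nu''\|P_b)=(1+\kappa)K_b+K(\nu_b'\|\nu_b)+\kappa K(\nu''\|\nu_b).$$
Since $K$ is bounded by the chi-square divergence, the last two terms total at most $(1+1/\kappa)\chi^2\le\kappa K_a$. Adding the bound from Step 1 completes the proof. ∎

### A.5 Proof of Theorems 6.1 and 6.2

**Step 1: Safety.** Fix a stratum. Let $\nu_a,\nu_b$ be the retained empirical laws and $m_a,m_b$ their sample sizes. We claim there are laws $\nu_a',\nu_b'$ with the same survival difference and
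$$\tfrac N2(K_a'+K_b')\le(m_a+1)K_a+(m_b+1)K_b.\tag{8}$$
If $|N_1-N_0|\le1$, take $\nu'=\nu$. Otherwise $\nu_b$ satisfies (5). Also $\nu_a(\mathsf s)\ge\eta$, because the retained data contain at least $\eta R/2$ survivors and $m_a\le R/2$.

*Case 1: $n_b\ge(1+\kappa)N/2$.* The retained laws are those at the checkpoint. Set $1-h=2n_a/N-\kappa$, which lies in $[0,1]$ by (6). Again by (6),
$$\nu_a'(\mathsf s)\ge z_++\eta-\kappa,\qquad\nu_a'(\mathsf d)\ge z_-+\eta-\kappa.$$
By (1), $S(\nu_b)+\Delta=S(\nu_a')-z$ lies in $[\eta-\kappa,\,1-\eta+\kappa]\subset(0,1-\epsilon)$. Lemma A.3 gives $\frac N2(K_a'+K_b')\le n_aK_a+n_bK_b$.

*Case 2: $n_b<(1+\kappa)N/2$.* Here $m_b=n_b\ge N/2$ and $m_a+1=N-n_b>(1-\kappa)N/2$. If $K_b\ge K_a$, then $\nu'=\nu$ satisfies (8). Otherwise take $h=3\kappa$. Then $|\Delta|\le3\eta/8$, so Lemma A.3 applies and gives
$$K_a'+K_b'\le(1-2\kappa)K_a+(1+\kappa)K_b\le(1-\kappa)K_a+K_b.$$
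This implies (8).

Combine $\hat q$ and the laws $\nu'$ from all strata into an instance $Q'\ll P$. Then $\tau(Q')=\hat\tau$ and $R\,K_{1/2}(Q'\|P)\le L+O(1)$. By Lemma A.1(b), $\hat\tau\in B$ implies $L\ge R\,E_{1/2}(P,B)-O(1)$. Lemma A.2(b) proves Theorem 6.1(i).

**Step 2: Limit allocation.** No arm is called for until some count reaches $\eta R/2$. From then on, both counts are at least $\eta R/2-1$. By the strong law, all subsequent empirical laws are uniformly close to the true laws with probability tending to one.

Fix a small $\delta>0$ and work on this event. Arm $a$ is never called for, since $\omega_x<1/2$ implies $P_{x,a}(\mathsf s)>\eta$. Arm $b$ is called for when $n_a\ge(\omega_x+\delta)R$, and is not called for when $n_a\le(\omega_x-\delta)R$. Thus $N_a\le(\omega_x+\delta)R+1$, arm $b$ ends as the larger arm, and the checkpoint has $n_a>(\omega_x-\delta)R$.

Both the retained and the final counts, divided by $R$, therefore tend to $(\omega_x,\,p_x-\omega_x)$ in probability. By Kolmogorov's maximal inequality, replacing the random lengths with their deterministic equivalents changes each empirical law by $o_p(R^{-1/2})$. The central limit theorem and delta method give Theorem 6.1(ii).

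**Step 3: The exact gain.** In Theorem 6.2, $V_a=V(Q_a)$ is fixed and $V_b=V(Q_b)$ is a positive multiple of $1/g$. The ratio of traces is
$$\frac{2(V_a+V_b)}{V_a/w_a+V_b/w_b}\le2w_b\Big(1+\frac{V_a}{V_b}\Big).$$
By (4), $\limsup_{g\to0}\Gamma(g)\le1+\varrho$.

Conversely, fix a small $\eta$. Theorem 6.1(ii) applies for all $g<\epsilon$, with $\omega$ independent of $g$. The ratio then tends to $2(1-\omega)$ as $g\to0$. Since $\omega\to(1-\varrho)/2$ as $\eta\to0$, the matching bound follows. Finally, the ratio at $\pi^\star$ is $2(V_a+V_b)/(\sqrt{V_a}+\sqrt{V_b})^2\to2$. ∎

### A.6 Proof of Theorem 6.3

Put $\psi(r)=\min(r,r^2)$ and $F(u,\nu)=\log\mathbb E_\nu e^{u\phi_\nu}/\psi(|u|)$. On full-support laws, $F$ extends to a jointly continuous function with $u\in[-\infty,\infty]$. Its value is $\operatorname{Var}(\phi_\nu)/2$ at $0$ and $\max(\pm\phi_\nu)$ at $\pm\infty$. By compactness, (7) holds with a common $\beta$ on a closed $\ell_1$-ball of full-support instances around $Q^\circ$. Let $\gamma>0$ be its radius.

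**Step 1: A dichotomy.** There is $\delta\in(0,1)$ such that, for every $\nu=(\nu_1,\nu_0)$ in this ball and every full-support $P$, one of the following holds:

- (A) $K_0-K_1\ge\delta(K_0+K_1)$.
- (B) Some $\nu'$ with $\tau(\nu')=\tau(\nu)$ has $K_0'+K_1'\le(1-\delta)(K_0+K_1)$.

To prove this, write $P_a\propto\nu_ae^{\ell_a}$ with $\mathbb E_{\nu_a}\ell_a=0$. Then $K_a=\Psi_a(\ell_a)$, where $\Psi_a(\ell)=\log\mathbb E_{\nu_a}e^\ell$. Use the inner product of $L_2(\nu_1)\oplus L_2(\nu_0)$ and put $r=\|\ell\|$. All implied constants below are uniform on the ball and independent of $P$.

On centred functions, the gradient of $\Psi_a$ is bounded, Lipschitz and zero at the origin. So $\Psi_a$ is $O(\min(1,r))$-Lipschitz on functions of norm at most $r$. In particular, $K_0+K_1=O(\psi(r))$.

The gradient of $\tau$ is $\varphi=(\phi_{\nu_1},-\phi_{\nu_0})$, whose norm is bounded above and away from zero. Decompose $\ell=u\varphi+\ell^\perp$ orthogonally, and let $\alpha\le1/2$ be a small constant.

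If $\|\ell^\perp\|\le\alpha r$, then $|u|\asymp r$, and (7) gives
$$K_0-K_1\ge\beta\psi(|u|)-O(\alpha\psi(r)).$$
Fix $\alpha$ small enough that the right side is at least a positive constant times $\psi(r)$. This gives (A).

Otherwise put $v=\ell^\perp/\|\ell^\perp\|$ and $\nu'=\nu(1+hv+k\varphi)$. Then
$$\tau(\nu')-\tau(\nu)=k\|\varphi\|^2+O(h^2+k^2).$$
For small $h>0$, the intermediate value theorem gives $k=O(h^2)$ making this difference zero. For that $k$,
$$\sum_a(K_a'-K_a)=\sum_aK(\nu_a'\|\nu_a)-\langle hv+k\varphi,\ell\rangle\le O\big(h^2(1+r)\big)-h\alpha r.$$
Take $h$ to be a sufficiently small constant times $\min(1,r)$. The right side is then at most a negative constant times $\psi(r)$, which gives (B).

**Step 2: The design.** Fix $0<\omega<\min(\delta,\gamma/8)$. Assign $\lfloor(1-\omega)R/2\rfloor$ patients to each arm. If the empirical instance is within $\gamma/2$ of $Q^\circ$, assign the rest to arm $0$. Otherwise split them evenly. Report the Kaplan–Meier difference.

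In the balanced branch, $\hat\tau\in B$ implies $L\ge R\,E_{1/2}(P,B)-O(1)$.

In the other branch, the second stage moves the empirical instance by at most $4\omega+o(1)$, so it stays in the ball. This branch has positive probability only if $P$ has full support. In it,
$$L=\tfrac R2\big[(1-\omega)K_1+(1+\omega)K_0\big]+O(1).$$
By Step 1, $\hat\tau\in B$ now implies
$$L\ge\min\Big\{1+\omega\delta,\ \frac{1-\omega}{1-\delta}\Big\}R\,E_{1/2}(P,B)-O(1),$$
and the minimum exceeds $1$. Lemma A.2(b) gives safety. For $P$ within $\gamma/4$ of $Q^\circ$, Hoeffding's inequality makes the balanced branch exponentially unlikely at a uniform rate. This proves (i).

**Step 3: Ordered instances.** Let $\nu$ have full support and $S(\nu)=1/2$, and put $G=G_{t-1}<1$. With $H_j=\sum_{i\le j}\lambda_i/(S_iG_{i-1})$, formula (2) gives
$$2\phi_\nu(\mathsf c_j)=H_j,\qquad2\phi_\nu(\mathsf s)=H_t,\qquad2\phi_\nu(\mathsf d_j)=H_j-\frac1{S_jG_{j-1}}.$$
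The identity $\sum_{i\le j}\lambda_i/S_i=1/S_j-1$ yields $1/S_j-1\le H_j\le(1/S_j-1)/G$. The first inequality is strict at $j=t$. Hence
$$\phi_\nu(\mathsf s)>\tfrac12,\qquad\phi_\nu(\mathsf d_t)<-\tfrac12,\qquad|\phi_\nu|\le\tfrac1G-\tfrac12.\tag{9}$$
Averaging (2) over $C$ and telescoping gives $\mathbb E[\phi_\nu\mid T]=\mathbf 1\{T>t\}-\frac12$.

Choose any such law as $Q_0^\circ$, with dropout probability below $c$. Let $F_*(u)=\log\cosh(u/2)/\psi(|u|)$, extended continuously. Strict conditional Jensen gives $F(-u,Q_0^\circ)>F_*(u)$ at every finite $u$, using the square function at $u=0$. By (9), the same holds at $\pm\infty$. The gap therefore has a positive minimum.

Choose $Q_1^\circ$ of the same form, with its own $G$ close to $1$. A centred variable bounded by $M$ has moment generating function at most $\cosh(Mu)$. By (9), $F(u,Q_1^\circ)\le F_*(u)+o(1)$ uniformly in $u$ as $G\to1$. Thus (7) holds for $G$ close enough to $1$, which proves (ii). ∎

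### A.7 Proof of Theorem 6.4

**Part (i).** Let $I=\inf_Q\max_\pi K_\pi(Q\|P)$. Lemma A.2(a) gives $\bar E\le I$.

For the converse, fix $\delta\in(0,1/2)$ and a number $I'<(1-\delta)I$. In each stratum, alternate the first $\lceil\sqrt R\rceil$ patients. Then give a share $1-\delta$ to the arm with the larger pilot value of $K(\hat\nu_{x,a}\|P_{x,a})$. Compute $L$ and the stratified Kaplan–Meier estimate from all data. Report this estimate, except that if it lies in $B$ and $L<RI'$, report the endpoint of $B$.

Lemma A.2(b) gives $e(P,B)\ge I'$. It remains to check consistency at each $Q\in\mathcal M$.

- If $\tau(Q)\notin B$, the replacement only moves the estimate closer to $\tau(Q)$.
- If $Q\not\ll P$, then $L=\infty$ with probability tending to one.
- If $Q\ll P$ and $\tau(Q)\in B$, then $L/R\ge(1-\delta)\max_\pi K_\pi(Q\|P)-o_p(1)$, so the replacement has vanishing probability.

Hence $\bar E=I$. The stated inequalities follow from $\sup\inf\le\inf\sup$ and $K_\pi\le2K_{1/2}$.

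**Part (ii).** Every $Q\ll P$ is uncensored, so $S(Q_{x,a})=Q_{x,a}(\mathsf s)$. In the coordinates $q_xQ_{x,a}(o)$, the effect is linear and the feasible set in (3) is convex. The function $K_\pi(Q\|P)$ is continuous, convex in these coordinates, and affine in $\pi$. Since $\pi$ ranges over a compact convex set, Sion's theorem [15] allows the infimum and supremum to be exchanged.

**Part (iii).** Replace either $P_1$ by $(1-h)\delta_{\mathsf c_0}+h\delta_{\mathsf d_t}$, or $P_0$ by $(1-h)\delta_{\mathsf c_0}+h\delta_{\mathsf s}$. Each change gives $\tau=-\lambda<0$, and the divergence in the changed arm tends to $\log(1/c)$ as $h\downarrow0$. By Lemma A.1(b),
$$E_\pi\le\min(\pi_0,\pi_1)\log(1/c)\le\tfrac12\log(1/c).$$

Under the adaptive rule, with ties broken by a coin, the two risk sets differ by at most one. At every instance in $\mathcal M$ both grow without bound, which gives consistency.

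At $P$, their total size $M$ is $\operatorname{Bin}(R,1-c)$. Call an event in arm $1$ or a survival in arm $0$ *atypical*. Given the assignments and risk sets, these $M$ patients are independently atypical with probability $\lambda$. The event $\hat\tau<0$ requires at least $(M-1)/2$ atypical outcomes. A union bound over subsets gives
$$\mathbb P_P(\hat\tau<0)\le\mathbb E\big[2^M\lambda^{(M-1)/2}\big]=\lambda^{-1/2}\big(c+2(1-c)\sqrt\lambda\big)^R.$$
Thus $\liminf_{\lambda\to0}\bar E\ge\log(1/c)$. Together with the bound on $E^\star$ and part (i), this gives $\bar E/E^\star\to2$. ∎
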